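# Diffusion Maps That Cannot Be Coarse-Grained: Effective Dimension versus Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lafon and Lee use one diffusion map both to reduce the dimension of a data set and to coarse-grain it by $k$-means. We ask whether success in the first task implies success in the second. For a Gaussian kernel whose transition matrix has trace $N$, we prove that $\exp(O(\log^2 N))$ clusters suffice for any fixed relative distortion, for arbitrary data in any dimension. This is optimal.

The corresponding statement for powers of the transition matrix is false. We construct lazy random walks on $n$ nodes whose diffusion maps have effective dimension $\exp(O((\log\log n)^4))$, but for which $n^{c}$ clusters explain less than one percent of the variance. This determines the logarithm of the worst-case number of clusters for lazy walks, up to a constant factor, over a wide range of times. It also shows that doubling the diffusion time can raise the number of clusters from $m$ to $\exp\exp(c\sqrt{\log m})$.

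**Index Terms**

Diffusion maps, Clustering, Quantization, Markov processes, Graph coarsening, Lower bounds

## I. Introduction

A random walk on a data set can be simplified by discarding eigenvectors or by merging nodes. Lafon and Lee [1] tie these operations together. A diffusion time $t$ determines how many coordinates of the diffusion map matter. Running $k$-means on these coordinates then gives a walk on $k$ meta-nodes, whose spectral error is controlled by the $k$-means distortion. Their theorem does not say how large $k$ must be for the distortion to be small.

Later work approaches this issue from two sides. One line proves recovery guarantees for data that already have a cluster structure [2], [3], or bounds the error of a reduced graph or chain by quantities attached to the chosen reduction [4], [5]. The other consists of regularity lemmas, which apply to all dense graphs [6] or to graphs with a controlled spectrum [7], [8]. These produce partitions of at least exponential size. The lower bounds of Conlon and Fox [9] concern the dependence on the accuracy. Here we fix the accuracy and study the dependence on the spectrum.

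We measure the effective dimension at time $t$ by $N_t=\sum_j|\lambda_j|^t$, the sum of the standard deviations of the diffusion coordinates plus one. A general point cloud can need exponentially many clusters in its effective dimension, but familiar diffusion maps need far fewer. On a fixed compact manifold, a constant multiple of $N_t$ clusters suffices. The hypercube shows that $\exp(c\log^2N_t)$ may be needed. Is that the worst case? And since a longer diffusion always concentrates the variance on fewer coordinates, must it also be easier to cluster?

We first prove that the hypercube is indeed the worst case for a Gaussian kernel at its own scale. Our main result is that powers of the kernel behave differently: no quasi-polynomial function of $N_t$ bounds the number of clusters. This holds even for lazy walks, and even if the effective dimension is measured at an arbitrarily small fixed fraction of the time $t$. We know of no earlier lower bound beyond quasi-polynomial in this setting, and of no earlier quasi-polynomial upper bound for arbitrary Gaussian-kernel data. Table I summarizes the results.

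| Class of walks | Hypothesis | Worst-case $\log k$ at time $t$ |
|---|---|---|
| Gaussian kernel | $N_1\le N$ | $O(\log^2N)$ for every $t$, attained at $t=1$ |
| Lazy, $t\le\exp(c(\log N)^{1/4})$ | $N_t\le N$ | $\Theta(t+\log N)$ |
| Lazy, $t$ unrestricted | $N_t\le N$ | at least $\exp(c\sqrt{\log N})$ |

TABLE I. Number of clusters needed for a small fixed relative distortion.

Section II fixes notation and records elementary bounds. Section III states the two theorems and describes the construction, and Section IV gives examples and consequences. The theorems are proved in the Appendix.

## II. Distortion and effective dimension

### A. The fraction retained by a partition

Let $\Omega$ be a connected graph with $n$ nodes and symmetric weights $w(x,y)\ge0$. Put $d(x)=\sum_yw(x,y)$ and $P(x,y)=w(x,y)/d(x)$, and let $\pi\propto d$ be the stationary distribution. The walk is *lazy* if $P(x,x)\ge1/2$ for all $x$. Let $\psi_0\equiv1,\psi_1,\dots$ be eigenvectors of $P$, orthonormal in $L^2(\pi)$, with eigenvalues $1=\lambda_0\ge|\lambda_1|\ge\cdots$. We use the untruncated diffusion map
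$$\Psi_t(x)=(\lambda_j^t\psi_j(x))_{j\ge1},$$
whose total variance is $N_{2t}-1$. All logarithms are natural unless a base is shown.

For a partition $\{S_i\}$, let $c(S_i)$ be the $\pi$-weighted centroid of $\Psi_t$ on $S_i$. Let $\Pi$ be the orthogonal projection onto functions that are constant on each cell. The distortion of [1] has a standard trace form [10], [11], obtained by summing over coordinates:
$$\mathcal D_t=\sum_i\sum_{x\in S_i}\pi(x)\|\Psi_t(x)-c(S_i)\|^2=\sum_j\lambda_j^{2t}\|(I-\Pi)\psi_j\|^2=N_{2t}-\operatorname{tr}(\Pi P^{2t}).\tag{1}$$

*Definition 1 (retained fraction):* A partition *retains* the fraction $\operatorname{tr}(\Pi P^{2t})/N_{2t}$ at time $t$. We write $k_\epsilon(t)$ for the least number of cells in a partition with $\mathcal D_t\le\epsilon N_{2t}$.

The usual fraction of explained variance is at most the retained fraction. The coarse-grained walk of [1] is $\widetilde P=\Pi P^t\Pi$, and $\operatorname{tr}\widetilde P^2\le\operatorname{tr}(\Pi P^{2t})$. A partition that retains little therefore also loses almost all of the squared spectrum of $P^t$.

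### B. Elementary bounds

At most $2N_t^2/\epsilon$ indices satisfy $|\lambda_j|^t>\epsilon/(2N_t)$, and the other coordinates have total variance at most $\epsilon/2$. This is the sense in which $N_t$ is a dimension. If we include the constant coordinate, the vector of kept coordinates has norm between $1$ and $\pi_{\min}^{-1/2}$. Covering each dyadic shell by balls of relative radius $\sqrt{\epsilon/2}$ gives
$$\log k_\epsilon(t)\le C\epsilon^{-1}\log(2/\epsilon)\,N_t^2+\log\log(3/\pi_{\min}).\tag{2}$$

For a lazy walk, $N_t=\operatorname{tr}P^t\ge n2^{-t}$. Merging no nodes at all gives
$$\log k_\epsilon(t)\le\log n\le t\log2+\log N_t.\tag{3}$$

Our lower bounds use the entropy argument of [12]. If $C_1,\dots,C_m$ are independent events and $W$ takes at most $k$ values, then
$$\sum_i\operatorname{Var}\big(\Pr(C_i\mid W)\big)\le\frac12\sum_iI(\mathbf 1_{C_i};W)\le\frac12\log k.\tag{4}$$
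The first step is Pinsker's inequality. The second is superadditivity of mutual information for independent variables.

## III. How many clusters are needed

### A. The Gaussian kernel at its own scale

*Theorem 2:* Let $\Omega$ be any finite subset of a Euclidean space, with $w(x,y)=e^{-|x-y|^2/2}$. For every integer $t\ge1$ and every $\epsilon\in(0,1)$,
$$\log k_\epsilon(t)\le C\epsilon^{-1}\log^2(2N_1/\epsilon),$$
where $C$ is an absolute constant.

Other bandwidths are covered by rescaling. The bound involves neither the sample size nor the ambient dimension, and Section IV-A shows that it is sharp. However, it does not improve as $t$ grows. One would like to replace $N_1$ by $N_t$.

### B. Powers of a lazy walk

*Theorem 3:* Fix $\epsilon\in(0,1)$ and $\theta\in(0,1]$. There are constants $c,C>0$, depending only on $\epsilon$ and $\theta$, with the following property. For every integer $t\ge C$ and every $\delta\in[1/\log t,\,1/4]$, there is a lazy walk on $n\le e^t$ nodes such that:

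1. $N_{\theta t}\le\exp(C\delta^{-2}\log^2t)$;
2. $t\le N_{2t}\le N_{\theta t}\le N_{2t}^8$;
3. every partition with at most $\exp(c\,t^{1-2\delta})$ cells retains a fraction less than $\epsilon$ at time $t$.

With $\delta=1/4$, at least $\exp\exp(c'\sqrt{\log N_{\theta t}})$ clusters are needed. With $\delta=1/\log t$, at least $e^{c't}\ge n^{c'}$ clusters are needed, while $N_{\theta t}\le\exp(O((\log\log n)^4))$. Part 2 shows that the walk is far from mixed. It also shows that the effective dimension changes only polynomially between the times $\theta t$ and $2t$.

### C. Construction of the walk

We use the parameters
$$\eta=\epsilon/8,\qquad\mu=6/\theta,\qquad p=1-\delta,\qquad\kappa=\delta^2/9,\qquad J=\lfloor\log_2(t/4\mu)\rfloor.$$
Let $q$ be the smallest power of $2$ such that
$$\gamma:=\tfrac32\log q\ \ge\ \frac{\mu J}{\eta\kappa}.\tag{5}$$

A node of $\Omega$ is a triple $(b,y,x)$. All of its coordinates are independent under $\pi$.

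- **Flags.** The vector $b=(b_1,\dots,b_J)$ is uniform on $B^J$. Here $B$ is the set of incident point–line pairs in the projective plane over $\mathbb F_q$.
- **Label.** The label $y$ is uniform on $\{1,\dots,q\}$.
- **Tree.** The configuration $x\in X$ assigns a bit $x_a$ to each binary word $a$ of length $1,\dots,J$. We call $a$ *clean* if $x_a=0$ and *dirty* otherwise. Words of length $J$ (leaves) are clean with probability $\eta$, and shorter words are clean with probability $p$.

The *subtree at $a$* consists of $a$ and all its extensions. Each of the following operations is a conditional expectation under $\pi$. It is therefore both a Markov operator and an orthogonal projection. We write $\bar\sigma=1-\sigma$ for $\sigma\in\{0,1\}$.

- $M_a$ resamples the subtree at $a$.
- $E_{j0}$ resamples $b_j$ given its point, and $E_{j1}$ resamples $b_j$ given its line.
- $R_{1\sigma}$ resamples the subtree at the one-letter word $\bar\sigma$. It also resamples $y$ if the word $\sigma$ is dirty.
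- For $2\le j\le J$, $R_{j\sigma}$ acts independently at every word $a$ of length $j-1$. It resamples the subtree at $a\bar\sigma$. If $(x_a,x_{a\sigma})\neq(0,0)$, it also resamples this pair conditionally on its being different from $(0,0)$.

Define
$$G=\mu\sum_a(I-M_a),\qquad L=G+\gamma\sum_{j=1}^J\sum_{\sigma=0}^1(I-E_{j\sigma}R_{j\sigma}),\qquad P=e^{-L/(2t)}.\tag{6}$$
This is the walk with weights $w(\omega,\omega')=\pi(\omega)P(\omega,\omega')$.

The three ingredients have different roles. The noise $G$ damps functions that depend on many branches of the tree, which keeps the trace small. The flags ensure that the dominant eigenvectors survive exactly one of the two moves at each level, and so select a branch $v\in\{0,1\}^J$. Along that branch, the pair moves carry dirt toward the root, where it erases the label.

The label is thus remembered only if the entire branch is clean. The dominant diffusion coordinates record which of the $2^J$ branches are clean, and a partition must spend about $(2p)^J$ bits to learn this.

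The pair move is that of the coalescing and branching exclusion process. The fact that its extreme particle performs a biased random walk is classical; see [14]. Point–line pairs are a standard example of mutual information that cannot be extracted as common information [15], which suggested their use here.

## IV. Examples and consequences

### A. The hypercube

Let $N\ge3$ and $\epsilon\le1/16$. Put $m=\lfloor\log^2N/(4\epsilon)\rfloor$ and $\lambda=(\log N)/m<1$, so that $4\epsilon\le m\lambda^2\le5\epsilon$. Take $\Omega=\{\pm s\}^m$ with $\tanh s^2=\lambda$, equipped with the Gaussian kernel. Then
$$N_1=(1+\lambda)^m\le N,\qquad N_2=(1+\lambda^2)^m<2.$$

The $m$ coordinate signs are independent eigenvectors with eigenvalue $\lambda$. By (1) and (4), a partition with $k$ cells has $\mathcal D_1\ge\lambda^2(m-2\log k)$. If $\log k\le m/4$, this is at least $2\epsilon>\epsilon N_2$. Hence
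$$\log k_\epsilon(1)\ge\frac{\log^2N}{20\epsilon},$$
which matches Theorem 2 in both parameters when $\epsilon\ge1/N$.

### B. The worst case for lazy walks

*Corollary 4:* Fix $\epsilon\in(0,1)$, and let $K(t,N)$ be the largest value of $k_\epsilon(t)$ over lazy walks with $N_t\le N$. For large $N$,
$$\log K(t,N)=\Theta(t+\log N)\quad\text{for all }1\le t\le\exp\big(c(\log N)^{1/4}\big).$$
Moreover, $\sup_tK(t,N)\ge\exp\exp(c\sqrt{\log N})$. The constants depend only on $\epsilon$.

*Proof:* The upper bound is (3). A partition with $k$ cells has $\operatorname{tr}(\Pi P^{2t})\le k$. A walk on $\lfloor N\rfloor$ nodes that is close enough to the identity therefore gives $K(t,N)\ge(1-\epsilon)N/2$. This also covers bounded $t$. For the remaining lower bounds, apply Theorem 3 with $\theta=1$ and with $1-\epsilon$ in place of $\epsilon$. Take $\delta=1/\log t$ for the first claim and $\delta=1/4$ for the second. ∎

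In this range, the bound obtained by not clustering at all is optimal up to a constant in the exponent.

### C. A longer diffusion can need more clusters

The fraction of $N_{2t}$ carried by a fixed number of leading eigenvalues is nondecreasing in $t$. Nothing similar holds for clusters, even with a Gaussian kernel.

*Corollary 5:* Fix $\epsilon\in(0,1)$. For arbitrarily large $m$, there are a finite Euclidean data set and a time $t$ such that, for the Gaussian kernel,
$$k_\epsilon(t)\le m,\qquad k_{1-\epsilon}(2t)\ge\exp\exp(c\sqrt{\log m}).$$

*Proof:* Take $L$ from (6) with accuracy $\epsilon/2$, $\theta=1$ and $\delta=1/4$. Put $N=\operatorname{tr}e^{-L/2}$ and $M=\lceil2N/\epsilon\rceil$. Add a separate component with $M^2+1$ nodes, whose state is resampled uniformly at rate $2\log M$. Call the combined operator $L'$. The new component contributes $M+1$ to $\operatorname{tr}e^{-L'/2}$ and $2$ to $\operatorname{tr}e^{-L'}$.

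Use singletons on the new component and one cell for the old one. These $m=M^2+2$ cells lose $N-1<\epsilon M$ of the trace of $e^{-L'/2}$.

For the later time, split the cells of an arbitrary partition by component, which can only increase the retained trace. By Theorem 3, a partition with at most $\exp\exp(c\sqrt{\log m})$ cells retains at most a fraction $\epsilon/2+2/\operatorname{tr}e^{-L}$ of $\operatorname{tr}e^{-L'}$. This is less than $\epsilon$ for large examples.

It remains to realize $L'$ by a Gaussian kernel. We have finitely many strict inequalities, so they survive small perturbations of the stationary distribution and the edge conductances. We may thus assume that all jump rates $\ell(u,v)$ are positive, and that $\pi(u)\propto n_u^2$ for positive integers $n_u$. Place $n_u$ copies of a point $z_u$, where
$$e^{-|z_u-z_v|^2/2}=\frac{\ell(u,v)\,n_u}{4t\,n_v}\qquad(u\ne v).$$
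The right side is symmetric by reversibility. As $t\to\infty$ with $L'$ fixed, the prescribed squared distances are $2\log t+O(1)$. They are therefore realized by a nearly regular simplex.

The walk between groups of copies has matrix $I-L'/(4t)+O(t^{-2})$. Its powers $2t$ and $4t$ converge to $e^{-L'/2}$ and $e^{-L'}$, and its stationary distribution converges to $\pi$. Copies add only zero eigenvalues and have equal diffusion coordinates, so some optimal partition keeps them together. Both inequalities therefore hold for large $t$. They persist if the copies are separated slightly. ∎

In this example $N_{2t}\le m/(1-\epsilon)$. Hence $N_1$ cannot be replaced by $N_t$ in Theorem 2.

## V. Discussion

Widening the kernel and running the walk longer both change the scale of the analysis, but they come with different guarantees. If the bandwidth is changed, the effective dimension at the new scale bounds the number of clusters quasi-polynomially. If powers are taken, it does not. A rapidly decaying spectrum then certifies a low-dimensional parameterization without certifying a small coarse-grained graph.

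Our examples are high-dimensional worst cases, and we make no claim about typical data. We have also not determined the worst case when $t$ is unrestricted. There, the lower bound $\exp\exp(c\sqrt{\log N_t})$ falls short of the essentially exponential upper bound (2).

## Appendix

### A. Proof of Theorem 2

The argument adapts the Gaussian shift proof of the dual Sudakov inequality [13, Section 3.3].

Put $\nu(x)=1/d(x)$. The Gaussian kernel is positive semidefinite and $w(x,x)=1$, so $N:=N_1=\operatorname{tr}P=\sum_x\nu(x)$. In this proof, let $\eta=\epsilon/20$ and $r^2=\log(N^2/\eta)$.

For a row vector $f$, define
$$\|f\|_*^2=\sum_u(fP^{t-1})(u)^2\,\nu(u).$$
This quadratic form has nonnegative coefficients. By reversibility, $\|f\|_*^2\le\sum_yf(y)^2\nu(y)$. Writing $p_x=P(x,\cdot)$, we have
$$\sum_xd(x)\|p_x\|_*^2=N_{2t},\qquad d(x)\|p_x\|_*^2\le\sum_yw(x,y)^2\nu(x)\nu(y).$$
Diffusion distance is the $\ell^2(1/\pi)$ distance between rows of $P^t$, and centroids minimize squared error. It therefore suffices to assign codewords $c_x$, taking few distinct values, such that
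$$\sum_xd(x)\|p_x-c_x\|_*^2\le\epsilon N_{2t}.\tag{7}$$

**Localization.** Consider the metric
$$\Delta(x,y)=\max\left\{\frac{|x-y|}{r},\ \frac{|\log d(x)-\log d(y)|}{r^2}\right\}.$$
Pairs with $|x-y|>r$ contribute at most $N^2e^{-r^2}=\eta$ to $\sum_{x,y}w(x,y)^2\nu(x)\nu(y)$. Since $w\le1$, pairs with $d(y)>e^{r^2}d(x)$ contribute at most
$$e^{-r^2}\sum_x\nu(x)\sum_y\frac{w(x,y)}{d(x)}=Ne^{-r^2}\le\eta.$$
By symmetry, all pairs with $\Delta>1$ contribute at most $3\eta$.

Call $x$ *light* if its closed unit $\Delta$-ball has $\nu$-mass at most $\eta/N$. Assign the codeword $0$ to light points. Their total cost in (7) is at most $4\eta$.

Among the other points, choose a maximal set of centers at mutual $\Delta$-distance greater than $2$. Their unit balls are disjoint, so there are at most $N^2/\eta$ centers. Attach each non-light $x$ to a center $z$ with $\Delta(x,z)\le2$. Then
$$p_x(y)=a(x)\exp\big(\langle x-z,y-z\rangle-\tfrac12|y-z|^2\big),\qquad a(x)=e^{-|x-z|^2/2}/d(x).$$
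For a given $z$, the values $\log a(x)$ lie in an interval of length $6r^2$. Round $\log a(x)$ down to a multiple $\log a$ of $\sqrt\eta$. This gives at most $8r^2/\sqrt\eta$ values of $a$ per center.

Let $p_x'$ be the restriction of $p_x$ to $\{y:|y-z|\le3r\}$. Every discarded $y$ has $|x-y|>r$, so $\sum_xd(x)\|p_x-p_x'\|_*^2\le\eta$.

**Random codewords.** Put $s^2=\eta/(9r^2)$. For a vector $Y$, define
$$c_{z,a,Y}(y)=a\exp\Big(\langle Y,y-z\rangle-\tfrac{1+s^2}2|y-z|^2\Big)\,\mathbf 1_{|y-z|\le3r}.$$
If $Y\sim\mathcal N(x-z,s^2I)$, then $c_{z,a,Y}(y)=p_x'(y)\,\alpha\xi_y$ on the support of $p_x'$. Here $\alpha=a/a(x)\in[e^{-\sqrt\eta},1]$, and $\xi_y$ is lognormal with mean $1$ and variance at most $e^\eta-1\le2\eta$. Thus $\mathbb E(\alpha\xi_y-1)^2\le3\eta$. Since the quadratic form has nonnegative coefficients, Cauchy–Schwarz gives
$$\mathbb E\|c_{z,a,Y}-p_x'\|_*^2\le3\eta\|p_x\|_*^2.$$

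Call $Y$ *good for $x$* if this squared error is at most $6\eta\|p_x\|_*^2$. This has probability at least $1/2$. The density of $\mathcal N(x-z,s^2I)$ with respect to $\mathcal N(0,s^2I)$ has second moment $e^{|x-z|^2/s^2}\le e^{36r^4/\eta}$. By Cauchy–Schwarz, a sample from $\mathcal N(0,s^2I)$ is good for $x$ with probability at least $\frac14e^{-36r^4/\eta}$.

Draw $m=\lceil4e^{36r^4/\eta}\log(1/\eta)\rceil$ independent samples from $\mathcal N(0,s^2I)$. Assign to $x$ the codeword of a good sample if there is one, and $0$ otherwise. The second case has probability at most $\eta$. The expected left side of (7) is therefore at most
$$4\eta+\eta N_{2t}+2(6\eta N_{2t}+\eta)\le19\eta N_{2t}.$$
Some draw satisfies (7). It uses at most $1+8r^2N^2\eta^{-3/2}m=\exp(O(r^4/\eta))$ codewords. ∎

### B. Proof of Theorem 3

We use the notation of Section III-C. All $o(\cdot)$ terms refer to $t\to\infty$ and are uniform in $\delta$. By (5),
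$$100\mu J\le\gamma=O(J/\delta^2)=O(J^3),\qquad\sqrt q=e^{\gamma/3}.$$
We repeatedly use the fact that $A\ge A'$ implies $\operatorname{tr}e^{-A}\le\operatorname{tr}e^{-A'}$.

**Step 1: The walk is lazy and has small trace.** The total rate of the moves in (6) is at most $\mu2^{J+1}+2J\gamma\le t$ for large $t$. Hence $P(\omega,\omega)\ge e^{-1/2}>1/2$.

A function in the kernel of $L$ is fixed by every $M_a$, $E_{j\sigma}$ and $R_{j\sigma}$. It is therefore independent of $x$, of $b$ and of $y$, so the graph is connected. Since $|B|=(q^2+q+1)(q+1)$, we also have $\log n\le2^{J+1}+O(J\gamma)\le t$.

For a set $A$ of words, let $\chi_A$ be the product of the standardized bits $x_a$, $a\in A$. These functions form an orthonormal basis of $L^2(X)$. They satisfy $G\chi_A=\mu r\chi_A$, where $r$ is the number of nonempty words that are prefixes of members of $A$.

Together with the empty word, these prefixes form a binary tree with $r+1$ nodes. The number of such trees is a Catalan number and is at most $4^r$. Each arises from at most $2^r$ sets $A$. Since $\mu\theta/2=3$,
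$$\operatorname{tr}_{L^2(X)}e^{-sG}\le\sum_{r\ge0}(8e^{-3})^r\le2\qquad\text{for all }s\ge\theta/2.\tag{8}$$
As $L\ge G$, it follows that
$$N_{\theta t}=\operatorname{tr}e^{-\theta L/2}\le2q|B|^J\le q^{4J}.\tag{9}$$
This proves part 1.

**Step 2: A spectral gap along one branch.** The operators $G$ and $R_{j\sigma}$ preserve the decomposition of functions of $(y,x)$ into those constant in $y$ and those with mean zero in $y$. On the second subspace, $R_{j\sigma}$ acts as $I\otimes R_{j\sigma}'$, where $R_{j\sigma}'$ is the projection on $L^2(X)$ given by
$$R_{1\sigma}'=\mathbf 1_{x_\sigma=0}\,M_{\bar\sigma},\qquad R_{j\sigma}'=R_{j\sigma}\quad(j\ge2).$$
For $v\in\{0,1\}^J$, let *branch $v$* be the set of nonempty prefixes of $v$. Define
$$F_v=\sum_{j=1}^J(I-R_{jv_j}'),\qquad f_v=(\eta p^{J-1})^{-1/2}\,\mathbf 1\{\text{branch }v\text{ is entirely clean}\}.$$
The function $f_v$ is a unit vector.

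*Lemma 6:* We have $F_vf_v=0$, and $F_v\ge\kappa$ on the orthogonal complement of $f_v$.

*Proof:* Let $\mathcal H$ be the space of functions of the bits on branch $v$. Each $R_{jv_j}'$ is the tensor product of an operator on the branch and a conditional expectation off it. So $\mathcal H$ and $\mathcal H^\perp$ are invariant.

The words off the branch are partitioned into the subtrees at $a_j=v_1\cdots v_{j-1}\bar v_j$, for $1\le j\le J$. We have $R_{jv_j}'\le M_{a_j}$. The projections $M_{a_j}$ commute, and their product projects onto $\mathcal H$. Hence $F_v\ge\sum_j(I-M_{a_j})\ge1$ on $\mathcal H^\perp$.

On $\mathcal H$, the operator $-F_v$ generates a Markov process on $\{0,1\}^J$ that is killed at rate $1$ while the first bit is dirty. The all-clean state can be neither entered nor left, which gives $F_vf_v=0$.

In any other state, let $m$ be the position of the first dirty bit. It changes at the following rates:

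- between positions at most $J-1$, it decreases by one at rate $1/(1+p)$ and increases by one at rate $p/(1+p)$;
- it moves from $J$ to $J-1$ at rate $\delta/(1-p\eta)\ge\delta$;
- it moves from $J-1$ to $J$ at rate at most $1$.

Let $h$ be the function of the state given by $h=p^{-m/2}$ for $m\le J-1$, and by $h=(1+\delta/8)p^{-(J-1)/2}$ for $m=J$. Using $1-\sqrt p\ge\delta/2$, we get
$$\frac{F_vh}{h}\ \ge\ \begin{cases}\dfrac{1-\sqrt p}{1+p}-\dfrac{\sqrt p-p}{1+p}=\dfrac{(1-\sqrt p)^2}{1+p}\ge\dfrac{\delta^2}8,&m\le J-2,\\[2ex]\dfrac{1-\sqrt p}{1+p}-\dfrac\delta8\ge\dfrac\delta8,&m=J-1,\\[2ex]\dfrac{\delta^2}{8+\delta}\ge\dfrac{\delta^2}9,&m=J.\end{cases}$$
At $m=1$, the killing rate $1$ replaces the smaller term $(1-\sqrt p)/(1+p)$, so the first line still holds.

Thus $F_vh\ge\kappa h$ on the states with a dirty bit. On these states $F_v$ has nonpositive off-diagonal entries, so its lowest eigenvalue has a nonnegative eigenvector. Pairing that eigenvector with $h$ shows that the eigenvalue is at least $\kappa$. ∎

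**Step 3: One eigenvector dominates for each branch.** Put $H_v=\gamma F_v+G$ on $L^2(X)$. By the symmetry of the tree, its eigenvalues $e_0\le e_1\le\cdots$ do not depend on $v$. Let $z=\operatorname{tr}e^{-H_v}$.

We have $M_af_v=f_v$ unless $a$ lies on branch $v$. Hence
$$e_0\le\langle f_v,Gf_v\rangle\le\mu J,\qquad z\ge e^{-\mu J}.\tag{10}$$
Let $g_v$ be a unit eigenvector for $e_0$. Lemma 6 and (5) give
$$1-\langle g_v,f_v\rangle^2\le\frac{e_0}{\gamma\kappa}\le\eta.$$
By the min–max principle, they also give $e_1\ge\gamma\kappa\ge8\mu J$. Using (8),
$$\sum_{i\ge1}e^{-e_i}\le e^{-4\mu J}\operatorname{tr}e^{-G/2}\le2e^{-4\mu J}=o(z).$$
Consequently, every orthogonal projection $\Pi_0$ on $L^2(X)$ satisfies
$$z^{-1}\operatorname{tr}(\Pi_0e^{-H_v})\le\|\Pi_0g_v\|^2+o(1)\le2\|\Pi_0f_v\|^2+2\eta+o(1).\tag{11}$$

**Step 4: The flags select a branch.** Let $E_0,E_1$ denote the two conditional expectations on $L^2(B)$. Let $U_\circ$ be the constants, $U_0$ the mean-zero functions of the point, and $U_1'$ the mean-zero functions of the line. The last two spaces have dimension $q^2+q$.

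Every point lies on $q+1$ lines, and two distinct points lie on exactly one common line. Hence $E_0E_1E_0=q/(q+1)^2$ on $U_0$. All principal angles between $U_0$ and $U_1'$ therefore have cosine $\sqrt q/(q+1)$.

Put $U_1=(I-E_0)U_1'$. This gives an orthogonal decomposition
$$L^2(B)=U_\circ\oplus U_0\oplus U_1\oplus U_*,$$
with dimensions $1$, $q^2+q$, $q^2+q$ and $q^3$. Each summand is invariant under $\mathrm{PGL}_3(\mathbb F_q)$, which acts transitively on $B$. The projection onto each summand therefore has constant diagonal.

Let $\widehat E_1$ be the projection onto $U_\circ\oplus U_1$. The angle computation gives $\|E_1-\widehat E_1\|\le q^{-1/2}$. Let $\widehat L$ be obtained from $L$ by replacing each $E_{j1}$ with $\widehat E_{j1}$. Then
$$\zeta:=\|L-\widehat L\|\le\gamma Jq^{-1/2}=o(1).$$
Duhamel's formula and Hölder's inequality for Schatten norms give the trace-norm bound
$$\|e^{-L}-e^{-\widehat L}\|_1\le\zeta\int_0^1(\operatorname{tr}e^{-L})^s(\operatorname{tr}e^{-\widehat L})^{1-s}\,ds\le\zeta e^\zeta\operatorname{tr}e^{-\widehat L}.\tag{12}$$

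The operator $\widehat L$ is block diagonal. Its blocks are indexed by $\tau\in\{\circ,0,1,*\}^J$ and have flag part $U_\tau=\bigotimes_jU_{\tau_j}$. Of the two projections $E_0,\widehat E_1$, neither vanishes on $U_\circ$, exactly one vanishes on each of $U_0$ and $U_1$, and both vanish on $U_*$. Each vanishing projection contributes $\gamma I$ to the block, and the other terms $\gamma(I-R_{j\sigma})$ are nonnegative.

Multiply each of the four dimensions by $e^{-\gamma}=q^{-3/2}$ once for each vanishing projection. The resulting weights are
$$1,\quad\alpha,\quad\alpha,\quad1,\qquad\text{where }\alpha=(q^2+q)q^{-3/2}\ge\sqrt q.$$

Consider the part of $e^{-\widehat L}$ with $\tau=v\in\{0,1\}^J$ and with mean zero in $y$. It equals
$$\Gamma=e^{-\gamma J}\sum_vQ_v\otimes Q\otimes e^{-H_v},$$
where $Q_v$ projects onto $U_v$ and $Q$ projects onto the mean-zero functions of $y$. Its trace is
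$$Z=(2\alpha)^J(q-1)z.$$

By (8), the blocks with $\tau\in\{0,1\}^J$ that are constant in $y$ have total trace at most $2(2\alpha)^J$. The blocks with $\tau\notin\{0,1\}^J$ have total trace at most
$$2q\big((2\alpha+2)^J-(2\alpha)^J\big)\le4q(2\alpha)^J\,J/\sqrt q.$$
By (10), both quantities are $O(Je^{\mu J}q^{-1/2})\,Z=o(Z)$. Together with (12), this yields
$$\|P^{2t}-\Gamma\|_1=o(Z),\qquad N_{2t}=(1+o(1))Z.\tag{13}$$
In particular, $N_{2t}\ge q^{J/2}\ge t$ for large $t$. With (9), this proves part 2.

**Step 5: A small partition cannot locate the clean branches.** Suppose that $\log k\le\eta^2(2p)^J$. First consider a partition of $X$ into at most $k$ cells, with projection $\Pi_0$ and cell label $W$.

Let $\mathcal F$ be generated by the bits at words of length less than $J$. Let $C_v$ be the event that leaf $v$ is clean, and let $A_v\in\mathcal F$ be the event that the rest of its branch is clean. Conditioning on more information cannot decrease the norm of a conditional expectation, so
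$$\|\Pi_0f_v\|^2\le\frac1{\eta p^{J-1}}\,\mathbb E\big[\mathbf 1_{A_v}\Pr(C_v\mid W,\mathcal F)^2\big].$$
Given $\mathcal F$, the events $C_v$ are independent with probability $\eta$. Apply (4) conditionally on $\mathcal F$, and use $\Pr(A_v)=p^{J-1}$. This gives
$$2^{-J}\sum_v\|\Pi_0f_v\|^2\le\frac{2^Jp^{J-1}\eta^2+\frac12\log k}{2^J\eta p^{J-1}}\le2\eta.\tag{14}$$

Now take any partition of $\Omega$ into at most $k$ cells, with projection $\Pi$. Refine it by the value of $(b,y)$. The refined projection is $\bigoplus_{b,y}\Pi_{b,y}\ge\Pi$, where each $\Pi_{b,y}$ comes from a partition of $X$ into at most $k$ cells. Since $\Gamma\ge0$ and $Q_v\otimes Q$ has constant diagonal, (11) and (14) give
$$\frac{\operatorname{tr}(\Pi\Gamma)}Z\le\max_{b,y}\ 2^{-J}\sum_v\frac{\operatorname{tr}(\Pi_{b,y}e^{-H_v})}z\le6\eta+o(1).$$
By (13), the partition retains at most $6\eta+o(1)$, which is less than $\epsilon$ for large $t$.

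Finally, $2p\ge2^{1-2\delta}$ and $2^J\ge t/(8\mu)$. Hence $\eta^2(2p)^J\ge c\,t^{1-2\delta}$ with $c=\eta^2/(8\mu)$. This proves part 3. ∎
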